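\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xb}{\bar{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Informational Confidence Bounds for Vector Averages: the Trimming Threshold and the Role of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garivier's inequality controls the Cram\'er transform of a real-valued average, uniformly over $n$ steps and with distribution-free constants. We study its extension to dimension $d\geq 2$, allowing a total weight $b$ to be removed from the observations so as to minimize the statistic. For i.i.d.\ vectors, a distribution-free bound exists if and only if $b\geq\lfloor d/2\rfloor$. At level $\delta$, it has the form $e^{-\delta}\log n$, up to a polynomial in $\delta$. For independent vectors with dominated moment-generating functions, the bound holds at a fixed time, but for every fixed $b$ time uniformity costs a factor linear in $n$. For martingale increments, no $b$ smaller than the sample size suffices. As an application, for fixed $d$ and confidence level, and at any sample size $t\geq\lfloor d/2\rfloor$, the worst-case log-likelihood ratio of a $d$-parameter log-linear model on $k$ cells is $\lfloor d/2\rfloor\log k+O(1)$.
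\end{abstract}

\section{Introduction}
On the real line, likelihood-based confidence intervals can be calibrated once for all exponential families. The following two situations lead one to ask whether this is still possible with several parameters.

\subsection{Motivating Examples}
\subsubsection{Bandit Problems}
The KL-UCB policy~\cite{cappe} maintains a Kullback-Leibler confidence interval for each arm, built from a random number of rewards. Its exploration function is the same for all one-parameter exponential families. If the rewards have two unknown parameters, such as a location and a scale, the sufficient statistic is a vector. One would like a threshold that depends only on its dimension.

\subsubsection{Log-Linear Models}
Distributions on a large alphabet, such as the transition laws of a text model, are often described by a few features. Confidence regions designed for the full multinomial model have a threshold that grows linearly with the size $k$ of the alphabet. Wilks' theorem suggests that only the number $d$ of features should matter, but it says nothing about samples in which most symbols are unseen.

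\subsection{From Scalars to Vectors}
Let $(X_t)_{t\geq1}$ be an $\R^d$-valued process adapted to a filtration $(\mathcal F_t)$. Let $\phi:\R^d\to\R\cup\{+\infty\}$ satisfy $\phi(0)=0$ and, for all $t$ and $\lambda$,
\begin{equation}\label{eq:dom}
\E\left[\exp\ip{\lambda}{X_t}\mid\mathcal F_{t-1}\right]\leq\exp\phi(\lambda)\;.
\end{equation}
For i.i.d.\ vectors, $\phi$ may be the logarithmic moment-generating function (lmgf). Let $I(x)=\sup_\lambda\{\ip{\lambda}{x}-\phi(\lambda)\}$, and let $\Xb_t$ be the empirical mean. When $d=1$ and $\phi$ is smooth and convex, Garivier~\cite[Theorem~1]{garivier} shows that for $n\geq2$
\begin{equation}\label{eq:garivier}
\PP\left(\exists t\leq n: t\,I(\Xb_t)\geq\delta\right)\leq 2e\lceil\delta\log n\rceil e^{-\delta}\;.
\end{equation}
This inequality has three notable features. Its right-hand side is free of $\phi$, it pays $\log n$ where the union bound pays $n$, and it requires no independence. The same paper points out that such inequalities extend beyond real-valued variables, and treats the multinomial case. Later refinements deal with general boundaries~\cite{shin} and with sums over several one-parameter arms~\cite{kk}.

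For general vectors, the classical results~\cite{efron,kourouklis,lai} and the non-asymptotic bounds of Maillard~\cite{maillard} involve regularity conditions and constants that depend on the family. The mixture bound of~\cite{chowdhury} involves an information gain, which also depends on the family and grows like $(d/2)\log t$. Uniform results are available within special classes, such as log-concave laws~\cite{pafis} and logistic regression~\cite{chardon}. A gap between $d=1$ and $d\geq2$ was found in~\cite{chen} for a different statistic, the norm of a martingale normalized by its random Gram matrix.

It is well known that $I(\Xb_t)$ can be infinite for very small $t$: this happens with one Gaussian observation of unknown mean and variance. We shall see that the difficulty persists at every sample size, and that it is due to exactly $\lfloor d/2\rfloor$ terms of the log-likelihood.

\subsection{Trimmed Informational Bounds}
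For weights $w\in[0,1]^t$, let $N_w=\sum_i w_i$ and $\Xb_w=\sum_i w_iX_i/N_w$. For a real budget $b\geq0$, define
\begin{equation}\label{eq:T}
T_t^b=\inf\left\{N_w\,I(\Xb_w): w\in[0,1]^t,\ N_w\geq t-b\right\}\;,
\end{equation}
where the value for $w=0$ is $0$. Thus $T_t^0=t\,I(\Xb_t)$, and $T^b_t$ is non-negative and non-increasing in $b$. The averages appearing in~\eqref{eq:T} form a zonoid trimmed region of the sample~\cite{koshevoy}. The best weights depend on $\phi$, that is, on the hypothesis under test, which is harmless for the construction of confidence regions. We ask how large $b$ must be for a distribution-free bound to hold, and which features of~\eqref{eq:garivier} are then recovered. Throughout,
\[m=\lfloor d/2\rfloor\;,\qquad D=d+1\;.\]

Section~\ref{sec:upper} shows that $b=m$ is enough for independent vectors (Theorem~\ref{th:upper}). Section~\ref{sec:lower} shows that, for $d\geq2$, each restriction in this result is needed: the budget cannot be reduced (Theorem~\ref{th:budget}), the factor $\log n$ is lost without identical distributions (Theorem~\ref{th:indep}), and no bound holds for martingales (Theorem~\ref{th:mart}). Section~\ref{sec:estimation} treats exponential and log-linear models.

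\section{Deviation Inequalities for Trimmed Averages}\label{sec:upper}
No regularity is assumed in this section: the laws may be singular or heavy-tailed, and the domain of $\phi$ is arbitrary. Let
\[K_d(\delta)=\left(40(d+1)^3\delta\right)^{4d+6}\;.\]

\begin{theorem}\label{th:upper}
Let $(X_t)$ be independent vectors of $\R^d$ satisfying~\eqref{eq:dom}. For all $\delta\geq1$ and $n\geq1$,
\begin{equation}\label{eq:fixed}
\PP\left(T_n^m>\delta\right)\leq K_d(\delta)\,e^{-\delta}\;.
\end{equation}
If they are also identically distributed, then
\begin{equation}\label{eq:unif}
\PP\left(\exists t\leq n: T_t^m>\delta\right)\leq K_d(\delta)\log_2(2n)\,e^{-\delta}\;.
\end{equation}
\end{theorem}

The proof rests on a balance between two factors. Log-likelihood ratios are affine functions. Once localized and capped at height $u$, they can be bracketed by about $e^{mu}$ functions, whatever the law. If $u$ is the $(m+1)$th largest term of the log-likelihood, the capped sum exceeds the trimmed sum by $mu$. This gains a factor $e^{-mu}$ in the maximal inequality, which pays for the brackets.

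\subsection{Two Geometric Lemmas}
We write $\nu(g)=\int g\,d\nu$ and $a\wedge b=\min(a,b)$. Identify the affine functions on $\R^d$ with the points of $\R^D$, and fix a $D$-dimensional simplex $\Delta\subset\R^D$.

Let $\Xi$ be a Poisson process on $\R^d\times\R$ whose intensity is finite, and is the product of a measure on $\R^d$ and an atomless measure on $\R$. A point $(x,y)\in\Xi$, of height $y$, defines the hyperplane $\{f:f(x)=y\}$. To these we add the $D+1$ hyperplanes bounding $\Delta$. The heights being atomless, almost surely any of these hyperplanes that share a point have linearly independent normals. They therefore cut $\Delta$ into simple polytopes, called \emph{cells}, and
\[\Pi(\Xi)=\{f\in\Delta: f(x)\leq y\text{ for all }(x,y)\in\Xi\}\]
is either empty or a cell.

The first lemma combines Seidel's proof~\cite{seidel} of the asymptotic Upper Bound Theorem with the sampling argument of Clarkson and Shor~\cite{clarkson}. The independence between heights and locations yields the exponent $\lfloor d/2\rfloor$ in place of $\lfloor D/2\rfloor$. A closely related estimate, for overlays of minimization diagrams, is due to Kaplan, Ramos and Sharir~\cite{kaplan}.

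\begin{lemma}\label{lem:vertices}
Let $u\geq1$. If $s=\E|\Xi|\leq e^u$, then the expected number of vertices of $\Pi(\Xi)$ is at most $17u\,4^De^{mu}$.
\end{lemma}
\begin{IEEEproof}
We start with two deterministic facts.

(a) \emph{A simple $k$-polytope has at most twice as many vertices as faces of codimension $\lfloor k/2\rfloor$.} Indeed, orient the edges by a generic linear form. At each vertex, some $\lceil k/2\rceil$ edges all go up or all go down. They span a face of which this vertex is the bottom or the top. By polarity, a simplicial $d$-polytope with at most $N$ vertices has at most $2\binom Nm$ facets.

(b) Given $N>m$ labelled points of $\R^d$, call a subset \emph{separable} if some affine function is positive on it and negative on the other points. \emph{There are at most $4^D\binom Nm$ separable subsets of size $m+1$.} This is trivial if $N\leq d$. Otherwise, perturb the points into general position, which keeps separable sets separable. The affine functions that are non-negative on a separable set and non-positive on the other points form a pointed cone. An extreme ray of this cone gives an oriented hyperplane through exactly $d$ points, with at most $m+1$ points on its positive side. Each such hyperplane arises from at most $2^d$ sets.

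Now keep each point with probability $1/2$. With probability at least $2^{-d-m-1}$, such a hyperplane keeps its $d$ points and loses those on its positive side. If $N'$ points are kept, at most $2\binom{N'}m$ hyperplanes do so, by~(a) if $N'>d$ and trivially otherwise. As $\E\binom{N'}m=2^{-m}\binom Nm$, there are at most $2^{d+2}\binom Nm$ hyperplanes, which proves~(b).

By~(a), it remains to count the sets of $\lfloor D/2\rfloor\leq m+1$ hyperplanes that share a point of $\Pi(\Xi)$. The expected number of sets involving at most $m$ points of $\Xi$ is at most
\[2^{D+1}\sum_{k\leq m}s^k/k!\leq 2^{D+1}e\cdot e^{mu}\;.\]
For the other sets, condition on $S=|\Xi|$ and on the heights $y_1<\dots<y_S$. The locations $x_1,\dots,x_S$ are then i.i.d. Suppose that the hyperplanes of indices $j=j_0<\dots<j_m$ share a point $f\in\Pi(\Xi)$. Then $f(x_{j_i})\geq y_j>f(x_l)$ for all $i$ and all $l<j$. So a prescribed subset of size $m+1$ is separable among $j+m$ i.i.d.\ points. By~(b) and exchangeability, this has probability at most
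\[4^D\binom{j+m}{m}\Big/\binom{j+m}{m+1}=\frac{4^D(m+1)}{j}\;.\]
Summing over the indices gives at most $4^D(m+1)\binom Sm(1+\log(S+1))$. Since $S$ is Poisson, $\E[\binom Sm g(S)]=(s^m/m!)\,\E g(S+m)$ for $g\geq0$. By Jensen's inequality, the expected count is thus at most
\[4^D\frac{m+1}{m!}\left(1+u+\log(m+2)\right)e^{mu}\leq 7u\,4^De^{mu}\;.\]
Finally, $2(2^{D+1}e+7u\,4^D)\leq17u\,4^D$ because $D\geq2$.
\end{IEEEproof}

The brackets are obtained by triangulating the low cells of a random arrangement, in the manner of shallow cuttings~\cite{matousek} and of the half-space containers of~\cite{braverman}. Given a measure $\nu$ and a height $u$, say that a function $g$ \emph{covers} $f$ if
\[g\geq f\wedge u\quad\text{and}\quad\nu\left(e^g-e^{f\wedge u}\right)\leq1\;.\]

\begin{lemma}\label{lem:cover}
Let $u\geq1$ and $M\geq20D^3u$. Let $\nu$ be a measure on $\R^d$ of mass at most $M$. Let $\cS$ be a finite set of affine functions $f$ with $\nu(e^f)\leq M$, and let $\pi$ be a finite measure on $\cS$. There is a set $\cG$ of at most $M^{3D+1}e^{mu}$ continuous functions such that the elements of $\cS$ covered by some $g\in\cG$ carry at least half of the mass of $\pi$.
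\end{lemma}
\begin{IEEEproof}
We may assume that $\pi$ is a probability. Choose $\Delta$ with $\cS$ in its interior, and let $\Xi$ have intensity $M\nu(dx)\,e^y\mathbf 1\{y\leq u\}\,dy$. Its total mass is at most $M^2e^u$. The \emph{level} of $f$ is the number of points of $\Xi$ with $y<f(x)$. Let $V$ be the number of points of level at most $8M^2$ that are vertices of cells.

Keep each point of $\Xi$ with probability $p=1/(9M^2)$, obtaining a process $\Xi'$. A vertex counted in $V$ becomes a vertex of $\Pi(\Xi')$ with probability at least $p^D(1-p)^{8M^2}\geq p^D/e$. Lemma~\ref{lem:vertices} gives
\[\E V\leq\bar V:=17e\,u\,(36M^2)^De^{mu}\;.\]

Fix $f\in\cS$. Almost surely it lies in the interior of a cell. Its level has mean $M\nu(e^{f\wedge u})\leq M^2$, and so exceeds $8M^2$ with probability at most $1/8$. If $v$ is a vertex of the cell of $f$, the region $\{f(x)\leq y<v(x)\}$ contains no point of $\Xi$. In particular, the level of $v$ is at most that of $f$. This region has intensity $M\gamma(v)$, where
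\[\gamma(v)=\nu\left((e^{v\wedge u}-e^{f\wedge u})^+\right)\;.\]
A vertex is determined by $k\leq D$ points of $\Xi$ and $D-k$ facets of $\Delta$. By the multivariate Mecke formula~\cite[Chapter~4]{last}, the expected number of vertices with an empty region and with $\gamma(v)>1/(D+1)$ is at most
\[2^{D+1}e\,(M^2e^u)^De^{-M/(D+1)}\leq 1/8\;.\]
For the last inequality, it suffices that $2\log M+u+3\leq M/(D(D+1))$. Writing $M=20D^3a$ with $a\geq u$, the left side is at most $9Da$ and the right side is at least $13Da$.

Call $f$ \emph{good} if all the vertices $v$ of its cell have level at most $8M^2$ and satisfy $\gamma(v)\leq1/(D+1)$. Each $f$ is good with probability at least $3/4$, so that $\E[\pi(\text{good})-V/(4\bar V)]\geq1/2$. We can therefore fix a realization with $\pi(\text{good})\geq1/2$ and $V\leq2\bar V$.

Triangulate each cell containing a good $f$, by recursively coning a vertex over the facets. This produces at most one simplex per complete flag of faces. A simple $D$-polytope has $D!$ flags per vertex, and a vertex belongs to at most $2^D$ cells. The number of simplices is thus at most
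\[2^DD!\,V\leq34e\,u\,D!\,(72M^2)^De^{mu}\leq M^{3D+1}e^{mu}\;,\]
as $34eu\leq M$ and $72D\leq M$. To a simplex with vertices $v_0,\dots,v_D$, associate $g=(\max_jv_j)\wedge u$. If a good $f$ lies in this simplex, then $g\geq f\wedge u$ and $\nu(e^g-e^{f\wedge u})\leq\sum_j\gamma(v_j)\leq1$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:upper}}
\subsubsection{Duality}
For an affine function $f$, let
\[L_t(f)=\min_{|J|\leq m}\ \sum_{i\leq t,\ i\notin J}f(X_i)\;.\]
This is the sum without its $m$ largest positive terms (or without all of them, if there are fewer). It is also the minimum of $\sum_iw_if(X_i)$ over the weights allowed in $T_t^m$. Let $\mathcal C$ be the convex hull of the functions $f_\lambda=\ip{\lambda}{\cdot}-\phi(\lambda)$ with $\phi(\lambda)<\infty$. Since $N_wI(\Xb_w)=\sup_\lambda\sum_iw_if_\lambda(X_i)$, we have
\begin{equation}\label{eq:dual}
T_t^m=\sup_{f\in\mathcal C}L_t(f)\;.
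\end{equation}
The inequality $\geq$ is clear. Conversely, if $T_t^m>a$, then by compactness finitely many $\lambda$ ensure that $\max_\lambda\sum_iw_if_\lambda(X_i)>a$ for all allowed $w$. The minimax theorem then provides $f\in\mathcal C$ with $L_t(f)>a$.

\subsubsection{Localization}
Let $\nu_t$ be the sum of the laws of $X_1,\dots,X_t$. For affine $f$ with $\nu_t(e^f)<\infty$, put
\begin{align*}
\Psi_t(f)&=L_t(f)-\nu_t(e^f-1)\;,\\
H_t(f)&=\nu_t\left((e^{f/2}-1)^2\right)\;.
\end{align*}
By~\eqref{eq:dom} and convexity, $\nu_t(e^f-1)\leq0$ for $f\in\mathcal C$, so that $T_t^m\leq\sup_f\Psi_t(f)$. As in the usual Hellinger analysis of likelihoods~\cite{vdg}, we halve $f$:
\begin{equation}\label{eq:half}
2\Psi_t(f/2)=\Psi_t(f)+H_t(f)\;.
\end{equation}
If both $\Psi_t(f)$ and $H_t(f)$ exceed $\delta$, so does $\Psi_t(f/2)$. Moreover, $H_t(2^{-k}f)\to0$ by dominated convergence. Hence, if $\sup_f\Psi_t(f)>\delta$, some $f$ satisfies $\Psi_t(f)>\delta$ and $H_t(f)\leq\delta$.

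Fix $N$ and let $\cS=\{f:H_N(f)\leq2\delta\}$. We shall prove that
\begin{equation}\label{eq:slice}
\PP\left(\exists t\leq N,\ \exists f\in\cS:\Psi_t(f)>\delta\right)\leq K_d(\delta)e^{-\delta}\;.
\end{equation}
Taking $N=n$ gives
\begin{equation}\label{eq:psi}
\PP\Big(\sup_f\Psi_n(f)>\delta\Big)\leq K_d(\delta)e^{-\delta}\;,
\end{equation}
and hence~\eqref{eq:fixed}. In the i.i.d.\ case $H_N=(N/t)H_t$, so that~\eqref{eq:slice} with $N=2^k$ controls the whole slice $2^{k-1}\leq t<2^k$. Summing over the slices, as in the peeling argument of~\cite{garivier}, gives~\eqref{eq:unif}.

The $\Psi_t(f)$ are continuous functions of the finite-dimensional vector $(f,\nu_1(e^f),\dots,\nu_N(e^f))$. By separability and monotone convergence, it suffices to prove~\eqref{eq:slice} with $\cS$ replaced by a finite subset, which we do from now on. Let $M=40D^3\delta$.

\subsubsection{Splitting the space}
Choose in $\cS$ a basis $f_1,\dots,f_q$ of its span whose determinant has maximal absolute value (a barycentric spanner~\cite{awerbuch}). Then $q\leq D$ and, by Cramer's rule, each $f\in\cS$ equals $\sum_ja_jf_j$ with $|a_j|\leq1$. Let $F=\sum_j|f_j|$ and $R=\{F>1\}$. Since $z^2\wedge1\leq7(e^{z/2}-1)^2$ for all real $z$,
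\[\nu_N(F^2\wedge1)\leq D\sum_j\nu_N(f_j^2\wedge1)\leq14D^2\delta\leq M/5\;.\]
Let $\nu$ be the restriction of $\nu_N$ to $R$. Its mass is at most $M/5$. The inequality $e^f\leq2+2(e^{f/2}-1)^2$ gives $\nu(e^f)\leq2M/5+4\delta\leq M$ for $f\in\cS$. Lemma~\ref{lem:cover} thus applies at all heights $1\leq u\leq U:=\lceil\delta\rceil$.

Outside $R$, a grid is enough. Let $\cN$ be the set of functions $\sum_ja_jf_j$ whose coefficients are multiples of $1/\lceil\sqrt M\rceil$ in $[-1,1]$. Then $|\cN|\leq(2\sqrt M+3)^D\leq(M/8)^D$. Rounding the coefficients of $f\in\cS$ at random gives $\tilde f\in\cN$ with mean $f$ and $|\tilde f-f|\leq F/\sqrt M$. Outside $R$, both functions are bounded by $1$, so the mean of $e^{\tilde f}$ is at most $e^f+eF^2/(2M)$ by Taylor's formula. The last term has $\nu_N$-integral less than $1$ over the complement of $R$.

Given $\tilde f\in\cN$ and a function $g$, let $c$ be equal to $g$ on $R$ and to $\tilde f$ elsewhere. Set
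\[Z_t(\tilde f,g)=\sum_{i\leq t}c(X_i)-\nu_t(e^c-1)\;.\]
As $x\leq e^{x-1}$, the process $\exp Z_t$ is a supermartingale started at $1$. By the maximal inequality,
\begin{equation}\label{eq:ville}
\PP\left(\exists t\leq N:Z_t(\tilde f,g)>z\right)\leq e^{-z}\;.
\end{equation}
Suppose that $g$ covers $f$ at height $u\geq1$, and note that $f=f\wedge u$ outside $R$. Averaging over the rounding shows that, for every sample and every $t\leq N$,
\begin{equation}\label{eq:round}
\max_{\tilde f\in\cN}Z_t(\tilde f,g)\geq\sum_{i\leq t}f(X_i)\wedge u-\nu_t(e^f-1)-2\;.
\end{equation}

\subsubsection{Choice of the height}
On the event in~\eqref{eq:slice}, let $(\tau,\hat f)$ be the first pair, in some fixed order, with $\Psi_\tau(\hat f)>\delta$. Let $\hat u$ be the smallest positive integer exceeded by at most $m$ of the terms $\hat f(X_1),\dots,\hat f(X_\tau)$. Then
\begin{equation}\label{eq:gain}
\sum_{i\leq\tau}\hat f(X_i)\wedge\hat u\geq L_\tau(\hat f)+m(\hat u-1)\;.
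\end{equation}
Indeed, the terms kept in $L_\tau$ are not affected by the cap, and the removed terms are positive. If $\hat u>1$, there are $m$ removed terms and they all exceed $\hat u-1$.

For $u\leq U$, let $E_u$ be the part of the event where $\hat u=u$. Apply Lemma~\ref{lem:cover} at height $u$ with $\pi(f)=\PP(E_u,\hat f=f)$. This gives a deterministic set $\cG$ such that $\PP(E_u)\leq2\PP(E_u,\hat f\text{ is covered})$. By~\eqref{eq:ville}, \eqref{eq:round} and~\eqref{eq:gain},
\begin{align*}
\PP(E_u)&\leq2|\cG||\cN|\,e^{-\delta-m(u-1)+2}\\
&\leq2e^{m+2}8^{-D}M^{4D+1}e^{-\delta}\leq M^{4D+1}e^{-\delta}\;.
\end{align*}

Let $E_*$ be the part where $\hat u>U$, and apply Lemma~\ref{lem:cover} at height $U$ with $\pi(f)=\PP(E_*,\hat f=f)$. On $E_*$, if $g$ covers $\hat f$, then $m+1$ observations fall in $R\cap\{g\geq U\}$. A covering function satisfies $\nu(e^g)\leq M+1$, so this set has $\nu_N$-measure at most $2Me^{-U}$. By independence, and since $m+1\leq D-1$,
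\[\PP(E_*)\leq2M^{3D+1}e^{mU}\frac{(2Me^{-U})^{m+1}}{(m+1)!}\leq M^{4D+1}e^{-\delta}\;.\]
There are $U+1\leq M$ parts, and $M^{4D+2}=K_d(\delta)$. This proves~\eqref{eq:slice} and the theorem.

\subsection{Variants and Self-Normalized Form}\label{sec:variants}
Assume here that the vectors are i.i.d. Using the threshold $\delta+c\log k$ on the $k$th slice gives, for $\delta\geq1$ and $c>1$,
\begin{multline*}
\PP\left(\exists t\geq1:T_t^m>\delta+c\log\log_2(2t)\right)\\
\leq e^{-\delta}\sum_{k\geq1}k^{-c}K_d(\delta+c\log k)\;,
\end{multline*}
and the series is a polynomial in $\delta$.

Suppose next that $X_t$ is independent of $\mathcal F_{t-1}$, and that it is observed only when an $\mathcal F_{t-1}$-measurable indicator equals $1$. By optional skipping, the vectors observed up to time $n$ are an initial segment of an i.i.d.\ sequence. The bound~\eqref{eq:unif} therefore applies to the statistic computed from them, which covers adaptive sampling in bandit problems.

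Trimming is asymptotically negligible for a fixed regular law. Let $\phi$ be the lmgf, finite near $0$, and let the covariance matrix be invertible. Almost surely, the maximizer $\lambda_t$ defining $I(\Xb_t)$ exists for large $t$ and is $O(t^{-1/3})$, while $\max_{i\leq t}|X_i|=O(\log t)$. Hence, for fixed $b$,
\[0\leq t\,I(\Xb_t)-T_t^b\leq b\max_{i\leq t}|f_{\lambda_t}(X_i)|\to0\;.\]
It follows that $2T_t^b$ converges in law to $\chi^2_d$, and that $\limsup T_t^b/\log\log t=1$ almost surely. So the exponent in Theorem~\ref{th:upper} is optimal and, with a prefactor polynomial in $\delta$, $\log n$ cannot be replaced by a smaller power of $\log n$. On the other hand, $K_d$ has not been optimized and is too large for numerical use. We do not know the best power of $\delta$, which lies between $d/2-1$ and $4d+6$.

\section{Lower Bounds}\label{sec:lower}
From now on $d\geq2$. In all the examples below, the observations take finitely many values.

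\subsection{The Budget Cannot Be Reduced}
\begin{theorem}\label{th:budget}
Let $k\geq n\geq m$. There is a uniform law on $k$ points of $\R^d$ such that, $\phi$ being its lmgf, every sample from this law satisfies
\[T_t^b\geq(m-b)\log(k/t)-m-1\]
for all $m\leq t\leq n$ and $0\leq b\leq m$.
\end{theorem}

Thus, for every real $b<m$, every $t\geq m$ and every $\delta$, some i.i.d.\ sequence has $\PP(T_t^b>\delta)=1$. In particular, \eqref{eq:garivier} has no distribution-free analogue in the plane. Since the bound holds for every sample, it also holds for every subsample of size at least $m$: the fractional weights in~\eqref{eq:T} cannot be replaced by outright deletions.

\begin{IEEEproof}
We use the neighborliness of the moment curve~\cite{gale}, at widely separated scales. For later use, we add a parameter $r\in(0,1]$. Let $Y=0$ with probability $1-r$, and let $Y$ take each of the values $\rho,\rho^2,\dots,\rho^k$ with probability $r/k$, where $\rho\geq2$. Let $X=(Y,Y^2,\dots,Y^d)$. We claim that, for $\rho$ large enough, for all $t\leq n$ and $b\leq m$,
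\begin{equation}\label{eq:lower}
T_t^b\geq(m-b)\log\frac{k}{rt}-m-1
\end{equation}
as soon as at least $m$ of $Y_1,\dots,Y_t$ are non-zero. This claim does not require $k\geq n$, and the theorem is the case $r=1$.

We may assume that $u=\log(k/(rt))$ is positive. Let $z_1<\dots<z_q$ be the distinct values taken by the $m$ largest observations, and let
\[p(y)=1-\prod_{j\leq q}(1-y/z_j)^2\;.\]
This polynomial vanishes at $0$ and has degree at most $2m\leq d$, so that $u\,p(Y)=\ip{\lambda}{X}$ for some $\lambda$. Each $Y_i$ is either one of the $z_j$ or smaller than $z_1$. Hence $p(Y_i)\geq0$ for all $i$, and $p(Y_i)=1$ for at least $m$ indices. All allowed weights therefore satisfy $\sum_iw_i\ip{\lambda}{X_i}\geq(m-b)u$.

At any atom $y$ other than the $z_j$, we have $|1-y/z_j|\geq1-1/\rho$ for all $j$, and so $p(y)\leq2m/\rho$. Consequently
\[\phi(\lambda)\leq e^{2mu/\rho}-1+\frac{mr}{k}e^u\leq\frac{m+1}{t}\]
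when $\rho$ is large enough, depending only on $m,k,r,n$. As $N_w\leq t$, this proves~\eqref{eq:lower}.
\end{IEEEproof}

\subsection{Independent Vectors: the Factor $n$ Is Needed}
Call a process $(X_t)_{t\leq n}$ satisfying~\eqref{eq:dom} \emph{regular} if the $X_t$ take finitely many values, if their conditional expectations all equal the same constant $\mu$, and if $\phi$ is finite, infinitely differentiable and strongly convex. The next two examples are regular, so that they meet the vector form of the assumptions of~\cite{garivier}. The following lemma takes care of these conditions.

\begin{lemma}\label{lem:smooth}
Let $Q_1,\dots,Q_s$ be finitely supported laws on $\R^d$, with lmgfs $\phi_1,\dots,\phi_s$. Let $\Lambda$ be a finite set of vectors with negative second coordinate, and let $\eta\in(0,1)$. There exist points $z_a$, and an infinitely differentiable, strongly convex $\phi$ with $\phi(0)=0$, with the following properties. The laws $Q_a'=(1-\eta)Q_a+\eta\,\mathrm{Dirac}(z_a)$ have the same mean, $\phi$ dominates their lmgfs, and $\phi\leq\eta+\max_a\phi_a$ on $\Lambda$.
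\end{lemma}
\begin{IEEEproof}
Choose $z_a$ so that $Q'_a$ has mean $\mu=(0,C,0,\dots,0)$. For $\lambda\in\Lambda$, $\ip{\lambda}{z_a}\to-\infty$ as $C\to\infty$. Fix $C$ so that the lmgf of each $Q_a'$ is at most $\phi_a$ on $\Lambda$. Write this lmgf as $\ip{\lambda}{\mu}+\psi_a(\lambda)$, where $\psi_a$ is smooth, convex, non-negative and $O(|\lambda|^2)$.

It remains to smooth $\max_a\psi_a$. Let $\varepsilon\in(0,1/2)$ and $\psi_0(\lambda)=\varepsilon(\sqrt{|\lambda|^2+\sigma^2}-\sigma)$, with $\sigma>0$ so small that $\psi_0\geq2\max_{a\geq1}\psi_a$ near $0$. Let $\chi$ be a smooth convex function that vanishes on $(-\infty,1-\varepsilon]$ and satisfies $\chi(1)=1$. On $[0,\infty)^{s+1}$, consider the gauge
\[G(y)=\inf\Big\{c>0:\sum_{a=0}^s\chi(y_a/c)\leq1\Big\}\;.\]
It is convex, non-decreasing in each coordinate, and smooth away from $0$ by the implicit function theorem. It lies between $\max_ay_a$ and $\max_ay_a/(1-\varepsilon)$, and it equals $y_0$ when $y_0\geq2\max_{a\geq1}y_a$. Therefore
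\[\phi(\lambda)=\ip{\lambda}{\mu}+G(\psi_0(\lambda),\dots,\psi_s(\lambda))+\varepsilon|\lambda|^2\]
is smooth everywhere, strongly convex, and dominates the lmgfs. Since $\psi_0(\lambda)\leq\varepsilon|\lambda|$, the bound on $\Lambda$ holds for $\varepsilon$ small enough.
\end{IEEEproof}

For independent vectors, \eqref{eq:fixed} and the union bound give $nK_d(\delta)e^{-\delta}$ over $n$ steps. In contrast with the scalar case, this is sharp up to a polynomial in $\delta$, and a larger fixed budget does not help.

\begin{theorem}\label{th:indep}
For all $b\geq0$, $\delta\geq1$ and $n\geq1$, there is a regular process of independent vectors in $\R^d$ such that
\[\PP\left(\exists t\leq n:T_t^b>\delta\right)\geq\frac1{12}\min\left\{1,\left\lfloor\frac{n}{1+3b\delta}\right\rfloor e^{-\delta}\right\}.\]
\end{theorem}
\begin{IEEEproof}
Let $\ell=\lfloor b(\delta+2)\rfloor+1\leq1+3b\delta$ and $u=(\delta+1)/(\ell-b)$. As $\ell-b>b(\delta+1)$, we have $\ell u\leq\delta+2$. Divide $\{1,\dots,n\}$ into consecutive blocks of length $\ell$, the last one being possibly incomplete. In block $j$, let $Y_i=\rho^{2j}$ with probability $e^{-u}$ and $Y_i=\rho^{2j+1}$ otherwise, independently. Let $Q_j$ be the law of $\tilde X_i=(Y_i,Y_i^2,0,\dots,0)$ in this block, and define $\lambda_j=(2u\rho^{-2j},-u\rho^{-4j},0,\dots,0)$, so that
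\[\ip{\lambda_j}{\tilde X_i}=u\left(1-(1-Y_i\rho^{-2j})^2\right)\;.\]
As $\rho\to\infty$, the integral $Q_a(e^{\ip{\lambda_j}{\cdot}})$ tends to $1$ if $a\leq j$, and to $0$ if $a>j$. For $\rho$ large and $\eta$ small, Lemma~\ref{lem:smooth} thus gives a function $\phi$ with $\phi(\lambda_j)<1/n$ for all $j$. Obtain $X_i$ from $\tilde X_i$ by substituting, independently with probability $\eta$, the point $z_j$ of its block. This process is regular.

Suppose that no substitution occurs, and that $Y_i=\rho^{2j}$ throughout a complete block $j$. Then $\ip{\lambda_j}{X_i}$ equals $u$ on this block and is non-negative before it. Therefore
\[T_{j\ell}^b>(\ell-b)u-1=\delta\;.\]
The probability that this happens for some $j$ is at least $(1-\eta)^n\left(1-(1-e^{-\delta-2})^{\lfloor n/\ell\rfloor}\right)$. We conclude by taking $\eta$ small, since $1-(1-p)^J\geq(1-1/e)\min\{1,pJ\}$ and $(1-1/e)e^{-2}>1/12$.
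\end{IEEEproof}

\subsection{Martingales: No Budget Suffices}
\begin{theorem}\label{th:mart}
For all $n\geq1$, $u>0$ and $\alpha\in(0,1)$, there is a regular process in $\R^d$ such that, with probability at least $1-\alpha$, $I\geq u$ on the whole convex hull of $X_1,\dots,X_n$. On this event, $T_t^b\geq(t-b)u$ for all $0\leq b<t\leq n$.
\end{theorem}
\begin{IEEEproof}
Define, by downward induction on $t=n,\dots,1$,
\[h_t=u+1+(\ell_{t+1}+\dots+\ell_n)^2\;,\qquad\ell_t=\lceil2e^{h_t}\rceil\;.\]
Let $\theta_0=0$, and let the steps $\theta_t-\theta_{t-1}$ be independent and uniform on $\{1,\dots,\ell_t\}$. Put $\tilde X_t=(\theta_t,\theta_t^2-h_t,0,\dots,0)$. For an integer $\theta$, the vector $\lambda_\theta=(2\theta,-1,0,\dots,0)$ satisfies
\[\ip{\lambda_\theta}{\tilde X_t}-\theta^2=h_t-(\theta_t-\theta)^2\;.\]
Since $\sum_{z\in\mathbb Z}e^{-z^2}<2$,
\[\E\left[\exp\ip{\lambda_\theta}{\tilde X_t}\mid\theta_{t-1}\right]\leq e^{\theta^2}\,\frac{2e^{h_t}}{\ell_t}\leq e^{\theta^2}\;.\]
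Apply Lemma~\ref{lem:smooth} to the finitely many conditional laws of the $\tilde X_t$, with $\eta=\alpha/n$ and with the vectors $\lambda_\theta$ indexed by the possible values of $\theta_n$. This gives $\phi(\lambda_\theta)\leq\theta^2+1$ for these values. Obtain $X_t$ from $\tilde X_t$ by substituting, according to an independent coin of bias $\eta$, the point attached to its conditional law. This process is regular for the filtration generated by the steps and the coins.

With probability at least $1-\alpha$, no substitution occurs. As $|\theta_t-\theta_n|\leq\ell_{t+1}+\dots+\ell_n$, the affine function $\ip{\lambda_{\theta_n}}{\cdot}-\phi(\lambda_{\theta_n})$ is then at least $u$ at every $X_t$, and hence on their convex hull. This function is a lower bound for $I$.
\end{IEEEproof}

\section{Application to Estimation}\label{sec:estimation}
\subsection{Exponential Models with Several Parameters}
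Let $(X_t)$ be i.i.d.\ with density $p_{\theta_0}$ in a canonical model $p_\theta(x)=\exp(\ip{\theta}{x}-B(\theta))$, for an arbitrary reference measure on $\R^d$. The lmgf under $\theta$ is the convex function $B(\theta+\cdot)-B(\theta)$. By~\eqref{eq:dual}, the corresponding statistic is
\[T_t^m(\theta)=\sup_{\beta}\ \min_{|J|\leq m}\ \sum_{i\leq t,\ i\notin J}\log\frac{p_\beta(X_i)}{p_\theta(X_i)}\;,\]
where $\beta$ ranges over the natural parameter space. Like the usual likelihood ratio, it is the value of a concave maximization problem. If $\delta\geq1$ satisfies $K_d(\delta)\log_2(2n)e^{-\delta}\leq\alpha$, the regions
\[R_t=\{\theta:T_t^m(\theta)\leq\delta\}\;,\qquad t\leq n\;,\]
all contain $\theta_0$ with probability at least $1-\alpha$. The threshold depends only on $d$, $n$ and $\alpha$, and it remains valid under the adaptive sampling of Section~\ref{sec:variants}. With any smaller budget and any threshold, Theorem~\ref{th:budget} provides a model in which the regions miss $\theta_0$ at all times $m\leq t\leq n$, with probability one.

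\subsection{Log-Linear Models}
In a log-linear model with $d$ features on $k$ cells, the feature vector $X_t$ takes at most $k$ values, and $t\,I(\Xb_t)$ is the untrimmed log-likelihood ratio at the true parameter. Its worst case is given by the next result, up to an additive constant.

\begin{theorem}\label{th:loglinear}
For $d\geq2$ and $\alpha\in(0,1)$, there is a constant $C=C(d,\alpha)$ such that the following holds for all $k\geq2$ and $t\geq m$, the sample being i.i.d.\ with lmgf $\phi$. Every law supported on at most $k$ points of $\R^d$ satisfies
\[\PP\left(t\,I(\Xb_t)\leq\lfloor d/2\rfloor\log k+C\right)\geq1-\alpha\;,\]
and some such law satisfies
\[\PP\left(t\,I(\Xb_t)\geq\lfloor d/2\rfloor\log k-C\right)\geq1-\alpha\;.\]
\end{theorem}
\begin{IEEEproof}
Let $P$ be the law, and choose $\delta\geq1$ with $K_d(\delta)e^{-\delta}\leq\alpha/2$. By~\eqref{eq:psi} and a union bound over the atoms, with probability at least $1-\alpha$ we have both $\sup_f\Psi_t(f)\leq\delta$ and $tP(\{X_i\})\geq\alpha/(2k)$ for all $i\leq t$.

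On this event, let $f=f_\lambda$ and $H=H_t(f)$. Equation~\eqref{eq:half} gives $L_t(f)=\Psi_t(f)\leq2\delta-H$. Moreover, $tP(\{X_i\})(e^{f(X_i)/2}-1)^2\leq H$, so that $e^{f(X_i)}\leq2+4kH/\alpha$. Restoring the trimmed terms,
\begin{align*}
\sum_{i\leq t}f(X_i)&\leq2\delta-H+m\log\frac{4k(1+H)}{\alpha}\\
&\leq2\delta+m\log\frac{4mk}{\alpha}\;.
\end{align*}
The first claim follows by taking the supremum over $\lambda$.

For the second, use the law in the proof of Theorem~\ref{th:budget} with $k-1$ non-zero atoms and $r=\min\{1,c/t\}$, where $c=\max\{2m,4/\alpha\}$. At least $m$ observations are non-zero with probability at least $1-\alpha$: this is certain if $r=1$, and follows from Chebyshev's inequality otherwise. Then~\eqref{eq:lower} gives $t\,I(\Xb_t)\geq m\log((k-1)/c)-m-1$.
\end{IEEEproof}

With one feature, the size of the alphabet plays no role, by~\eqref{eq:garivier}. With two or three it costs $\log k$ in the worst case, with four or five it costs $2\log k$, and no sample size removes this cost uniformly over the models.

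\end{document}
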